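# A Divide-and-Conquer Algorithm with Polylogarithmic Error Growth for the Symmetric Tridiagonal Eigenproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a variant of the Gu–Eisenstat algorithm that diagonalizes an $N\times N$ symmetric tridiagonal matrix with relative backward error $O(\epsilon\log^3N)$, where $\epsilon$ is the machine precision and $\epsilon\log^3N$ is sufficiently small. It uses only working precision, in the standard model without overflow or underflow, and returns the eigenvector matrix in factored form. Its worst-case cost is $O(N\operatorname{polylog}(1/\epsilon))$ operations. The main ingredient is a sharp bound for arrowhead matrices of order $n\ge3$: solving the secular equation to a small relative tolerance $\tau$ causes a worst-case relative backward error $\Theta(\tau\log n)$, with no lower bound required on the nonzero gaps and weights.

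**Key words.** symmetric tridiagonal eigenproblem, divide-and-conquer, arrowhead matrix, backward error, triangular truncation

**AMS subject classifications.** 65F15, 65G50

## 1. Introduction

Let $T$ be a real symmetric tridiagonal matrix of order $N$. Working with machine precision $\epsilon=2^{-p}$, we seek a diagonal matrix $\hat\Lambda$ and an orthogonal matrix $X$ such that

$$\|T-X\hat\Lambda X^T\|\le\Delta\|T\|.\tag{1}$$

All norms are 2-norms, and $\log$ means $\log_2$. In this paper we show that $\Delta/\epsilon$ need only grow like a power of $\log N$.

The arrowhead divide-and-conquer algorithm (ADC) of Gu and Eisenstat [9] reduces the problem to a sequence of arrowhead eigenproblems. For each arrowhead matrix $H$, of order $n$, it solves a secular equation to a relative tolerance $\tau$. It then constructs a second arrowhead matrix $\hat H$ whose eigenvalues are exactly the computed roots. The main result of [9] is that, for $\tau=O(n\epsilon)$ and after deflation at a threshold of order $n^2\epsilon\|H\|$, every entry of $\hat H-H$ is $O(n^2\epsilon\|H\|)$. This gives $O(n^{5/2}\epsilon\|H\|)$ in norm. Gu and Eisenstat observe that pairwise summation replaces one factor $n$ by $\log n$, and they suggest that linear growth is to be expected in practice. They also sketch an acceleration by the fast multipole method [7]. At fixed precision it finds all eigenvalues in $O(N\log N)$ time, if the root-finder takes a bounded number of steps.

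Coakley and Rokhlin [5] gave another $O(N\log N)$ method. Ou and Xia [16] combined multipole summation with the shifted secular equation, retaining a tolerance proportional to $n\epsilon$. Sobczyk [18] analyzed accelerated ADC completely in exact arithmetic. Halikias, Nakatsukasa, and Pritchard [10] obtained $O(N)$ time for banded matrices with graded diagonals.

As for rounding errors, Jakovčević Stor, Slapničar, and Barlow [11] compute arrowhead eigenpairs to high relative accuracy, with bounds polynomial in $n$ and occasional use of extra precision. Ou, Michelle, and Xia [15] prove logarithmic entrywise error bounds for multipole products themselves. For dense Hermitian matrices, Shah [17] shows that $\log(1/\Delta)+O(\log N+\log\log(1/\Delta))$ bits suffice for a randomized algorithm, and that $\log(1/\Delta)+\frac12\log N-2$ bits are necessary. To our knowledge, all earlier working-precision error bounds for tridiagonal divide-and-conquer grow like a power of $N$.

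We first determine the error of the Gu–Eisenstat construction. Suppose that $H$ has distinct poles and nonzero weights, and that $\tau\log n$ is below an absolute constant. Then

$$\|\hat H-H\|=O(\tau\log n)\,\|H\|,$$

and this order is attained for every $n\ge3$ (Corollary 3.7). With pairwise summation one can take $\tau=O(\epsilon\log n)$, so the growth is far slower than the linear rate anticipated in [9].

We then give a modified algorithm, which we call LDC, in which all other rounding errors are similarly controlled. Put $L=\min(\log N,p)$. If $\epsilon$ is below an absolute constant, LDC achieves (1) with

$$\Delta=O(\epsilon L^2\log N)\qquad\text{in}\qquad O(NLp^2\log p)\text{ operations},$$

provided that this $\Delta$ is at most one (Theorem 6.1). Nothing is assumed about the spectrum or the root-finder. Thus $\log(1/\Delta)+3\log\log N+O(1)$ bits suffice, and the cost per row is bounded independently of $N$. If the precision may increase slowly from stage to stage, then $\Delta=2^{-b}$ is attained for every $N$ at bit cost $O(Nb^5\log b)$ (Corollary 6.2).

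The matrix $X$ is exactly orthogonal and is held in factored form. It can be applied to a vector with relative error $\Delta$ in $O(NLp^2)$ operations. If it is written out, each column has error at most $\Delta$, but we claim only $\sqrt N\Delta$ for the 2-norm of the whole error matrix. The factor $L$ improves on $\log N$ only when $N>1/\epsilon$. We have not optimized the powers of $p$; for eigenvalues in exact arithmetic, a better dependence on the accuracy is known [2].

Section 2 describes the dividing strategy, §3 treats arrowhead matrices, §4 treats deflation, §5 supplies the fast summation, and §6 assembles the bounds.

We assume that $+,-,\times,\div$, and square roots are performed with relative error at most $\epsilon$, and that overflow and underflow do not occur. Comparisons, sign changes, and index operations are exact and have unit cost. Powers of two and integers of size $O(p)$ are floating-point numbers. Throughout, $\epsilon$ is below a suitable absolute constant, and all constants in $O(\cdot)$ are absolute. We write $|A|$ for the entrywise absolute value of $A$ and, for a subproblem of order $n$,

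$$\kappa=1+\lceil\log n\rceil .$$

## 2. Dividing the matrix

We use the splitting of [9], arranged from the bottom up so that the errors of a whole level can be bounded together.

A symmetric matrix $M$ is in *chain form* if its indices are partitioned into blocks $B_1,\dots,B_m$, separators $s_1,\dots,s_{m-1}$, and *finished* indices, and its only off-diagonal nonzeros couple a block to an adjacent separator. Blocks may be empty. Let $D_t$ be the diagonal submatrix on $B_t$. Let $f_t$ and $l_t$ be the vectors coupling $B_t$ to $s_{t-1}$ and $s_t$, with $f_1=0$ and $l_m=0$. The matrix $T$ is in chain form with $m=\lfloor N/2\rfloor+1$: the odd indices are blocks and the even indices are separators.

One *stage* merges $s_t$, $B_t$, and $B_{t+1}$ for every odd $t<m$. The submatrix on these indices and its coupling to $s_{t-1},s_{t+1}$ are

$$H=\begin{pmatrix}\alpha&l_t^T&f_{t+1}^T\\ l_t&D_t&0\\ f_{t+1}&0&D_{t+1}\end{pmatrix},\qquad Z=\begin{pmatrix}0&0\\ f_t&0\\ 0&l_{t+1}\end{pmatrix}.$$

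The merge replaces $H$ by a diagonal matrix $\Lambda$ and $Z$ by a matrix $Z'$ such that

$$\|Q^THQ-\Lambda\|\le\delta,\qquad\|Q^TZ-Z'\|\le\delta\tag{2}$$

for some orthogonal $Q$. Indices of zero rows of $Z'$ are declared finished, and the others form the new block. The result $M'$ is in chain form with $\lceil m/2\rceil$ blocks. After at most $\lceil\log N\rceil$ stages the matrix is diagonal.

**Lemma 2.1.** *Suppose that every merge in a stage satisfies (2). Let $Y$ be the direct sum of the matrices $Q$, extended by the identity. Then $\|M'-Y^TMY\|\le3\delta$.*

*Proof.* Split the difference into its entries within the merged sets, those joining a merged set to its left separator, and those joining a merged set to its right separator. Distinct merged sets have distinct left separators and distinct right separators. Each of the three parts is therefore a direct sum of matrices of norm at most $\delta$. ∎

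## 3. The spectral decomposition of an arrowhead matrix

Let

$$H=\begin{pmatrix}\alpha&z^T\\ z&D\end{pmatrix},\qquad D=\operatorname{diag}(d_2,\dots,d_n),\qquad z=(z_2,\dots,z_n)^T,$$

where $n\ge2$, the *poles* satisfy $d_2<\dots<d_n$, and the *weights* $z_j$ are nonzero. After a similarity by a diagonal matrix of signs, we may take $z_j>0$.

**Lemma 3.1** (see O'Leary and Stewart [14]). *The eigenvalues of $H$ are the roots of*

$$f(\lambda)=\lambda-\alpha+\sum_{j=2}^n\frac{z_j^2}{d_j-\lambda},$$

*and $\lambda_1<d_2<\lambda_2<\dots<d_n<\lambda_n$. Unit eigenvectors are*

$$u_i=c_i\Big(1,\frac{z_2}{\lambda_i-d_2},\dots,\frac{z_n}{\lambda_i-d_n}\Big)^T,\qquad c_i=\Big(1+\sum_j\frac{z_j^2}{(\lambda_i-d_j)^2}\Big)^{-1/2}.\tag{3}$$

**Lemma 3.2** (Boley and Golub [4]). *If $\hat\lambda_1<d_2<\hat\lambda_2<\dots<d_n<\hat\lambda_n$, then the $\hat\lambda_i$ are the eigenvalues of the arrowhead matrix $\hat H$ with the same $D$, with corner entry $\hat\alpha=\sum_i\hat\lambda_i-\sum_jd_j$, and with weights $\hat z_j>0$ given by*

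$$\hat z_j^2=(d_j-\hat\lambda_1)(\hat\lambda_n-d_j)\prod_{i=2}^{j-1}\frac{d_j-\hat\lambda_i}{d_j-d_i}\prod_{i=j}^{n-1}\frac{\hat\lambda_i-d_j}{d_{i+1}-d_j}.\tag{4}$$

We write $\hat f$, $\hat c_i$, $\hat U=(\hat u_1,\dots,\hat u_n)$, and $\hat\Lambda$ for the quantities belonging to $\hat H$.

For the computations in this section we assume

$$n\le\epsilon^{-2},\qquad\|H\|\le3,\qquad d_{j+1}-d_j\ge\epsilon/2,\qquad z_j\ge\epsilon^2.\tag{5}$$

In particular, $\kappa=O(p)$. Section 4 shows how these conditions are arranged.

Let $r(x)$ be the distance from $x$ to the nearest pole. As in [9], we store an approximate root as a pole and an offset. A *shifted number* is a pair $(d_j,\mu)$, representing $x=d_j+\mu$ exactly, such that either $\mu=0$, or $r(x)\ge\epsilon^6$ and $|\mu|\le\min(7,2r(x))$.

Suppose that the closed interval between shifted numbers $x=d+\mu$ and $x'=d'+\mu'$ contains a pole. Then $|\mu|+|\mu'|\le2|x-x'|$, and hence $|d-d'|\le3|x-x'|$. So $(d-d')+(\mu-\mu')$ evaluates $x-x'$ with relative error $O(\epsilon)$. The following lemma, proved in §5, therefore applies to all the sums and products that we need.

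**Lemma 3.3.** *Let $x_1<\dots<x_m$, where $m\le2n\le2\epsilon^{-2}$. Suppose that the nonzero differences among these points, and between them and each target $t$, have magnitudes in $[\epsilon^6,20]$ and can be computed in $O(1)$ operations with relative error $O(\epsilon)$.*

*(a) Given $q_1,\dots,q_m$, after $O(mp^2)$ operations of preprocessing, the sum $\sum_jq_j/(t-x_j)^s$ can be computed for $s\in\{1,2\}$ and any target $t\notin\{x_j\}$ in $O(p^2)$ operations, with error*

$$O(\epsilon\kappa)\sum_j\frac{|q_j|}{|t-x_j|^s}.$$

*(b) Given $E\subseteq\{1,\dots,m-1\}$, all the products*

$$\prod_{j\in E,\ j+1<i}\frac{x_i-x_{j+1}}{x_i-x_j},\qquad1\le i\le m,$$

*can be computed in $O(mp^2)$ operations, with relative errors $O(\epsilon p^2)$.*

### 3.1. Computing the eigenvectors

Suppose that interlacing approximations $\hat\lambda_i$ are given as shifted numbers. Direct evaluation of (4) carries an error bound of order $n\epsilon$, which is too large for our purpose. We proceed in three steps, with $\theta=2^{-\lfloor p/2\rfloor}$.

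First, apply Lemma 3.3(b) to the interlaced roots and poles, and to their negatives, to obtain the two products in (4). This gives $\bar z_j=\hat z_j(1+O(\epsilon p^2))$.

Second, form the interval with computed endpoints $\bar z_j(1\pm\theta)$. It contains $\hat z_j$, since $\epsilon p^2=o(\theta)$. Let $\tilde z_j$ be the point of this interval nearest to the original weight $z_j$. Then $\tilde z_j$ lies between $z_j$ and $\hat z_j$, so

$$|\tilde z_j-\hat z_j|\le|z_j-\hat z_j|,\qquad\tilde z_j=\hat z_j(1+O(\theta)).\tag{6}$$

Evaluate the normalizing factors in (3) from $\tilde z$ and $\hat\lambda_i$ by Lemma 3.3(a). This gives $\tilde c_i=\hat c_i(1+O(\theta))$. Let $V$ be the matrix whose columns are exactly

$$\tilde c_i\Big(1,\frac{\tilde z_2}{\hat\lambda_i-d_2},\dots,\frac{\tilde z_n}{\hat\lambda_i-d_n}\Big)^T .$$

Only the $O(n)$ numbers defining $V$ are stored. The first two steps cost $O(np^2)$ operations.

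Third, take as eigenvector matrix the orthogonal polar factor $U$ of $V$. To apply $U$ or $U^T$ to a vector, apply

$$W=\tfrac12(3V-VV^TV)\tag{7}$$

or $W^T$. This takes three products with $V$ or $V^T$, and hence $O(np^2)$ operations by Lemma 3.3(a). Formula (7) is one Newton–Schulz step [3], which has also been used to improve computed eigenvectors in [13].

### 3.2. Computing the eigenvalues

Put

$$F(x)=1+\sum_j\frac{z_j^2}{|d_j-x|}.$$

We use geometric bisection followed by Newton's method, a familiar combination in exact arithmetic (see [19]).

**Lemma 3.4.** *Under (5), interlacing shifted numbers with $|f(\hat\lambda_i)|=O(\epsilon\kappa)F(\hat\lambda_i)$ can be computed using $O(\log p)$ evaluations of $f$ and $f'$ per root. The total cost is $O(np^2\log p)$.*

*Proof.* By Lemma 3.3(a), we can evaluate $f$ with error $O(\epsilon\kappa)F$, and $f'=1+\sum_jz_j^2/(d_j-x)^2$ with relative error $O(\epsilon\kappa)$. Termwise comparison gives, for $0<r(x)\le7$,

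$$rf'\le7F,\qquad|f''|\le2f'/r.\tag{8}$$

Also, $r$, $F$, and $f'$ change by at most a factor of 4 when $x$ moves by at most $r(x)/2$.

Let $\gamma$ be a sufficiently large constant multiple of $\epsilon\kappa$. Call a pole-free interval $[a,b]$ a *bracket* if $f(a)\le\gamma F(a)$ and $f(b)\ge-\gamma F(b)$. A negative computed value of $f$ certifies the first inequality, and a nonnegative one certifies the second. By continuity, every bracket contains a point $x_*$ with $|f(x_*)|\le\gamma F(x_*)$.

*Initial brackets.* At $d_j\pm\epsilon^6$, the $j$th term of $f$ has magnitude at least $\epsilon^{-2}$, while the rest of $f$ is $O(\epsilon^{-1})$. Hence $f(d_j+\epsilon^6)<0<f(d_j-\epsilon^6)$. Since $\|H\|\le3$, the intervals $[d_2-7,d_2-\epsilon^6]$ and $[d_n+\epsilon^6,d_n+7]$ are brackets.

For an interior root, let $h=\mathrm{fl}((d_{i+1}-d_i)/2)$. If the computed value of $f(d_i+h)$ is nonnegative, take $[d_i+\epsilon^6,d_i+h]$. Otherwise take $[d_{i+1}-h,d_{i+1}-\epsilon^6]$. The latter is a bracket because $d_{i+1}-h$ and $d_i+h$ differ by $O(\epsilon h)$, which changes $f$ by $O(\epsilon F)$ according to (8). Every floating-point offset in these intervals gives a shifted number.

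*Bisection.* Split the bracket at the computed geometric mean of the magnitudes of its two offsets, and keep the part indicated by the computed sign of $f$. The logarithm of the ratio of the offsets is initially $O(p)$, and each step halves it up to an error $O(\epsilon)$. So for any fixed $c\in(0,1/2]$, we reach in $O(\log p)$ steps a bracket $J$ of length at most $c\,r(x_*)$, where $x_*\in J$ is as above.

*Newton's method.* Starting at an endpoint, take $\lceil\log p\rceil$ Newton steps on the offset. Move any iterate that leaves $J$ to the nearest endpoint. Let $r,F,f'$ now denote values at $x_*$, and let $e=|x-x_*|$ for the current iterate $x$. By (8),

$$f(x)=f'(x)(x-x_*)+O(f'e^2/r+\gamma F).$$

Since $e\le r=O(F/f')$, the computed correction is $x-x_*+O(e^2/r+\gamma F/f')$. Rounding the new offset adds $O(\epsilon F/f')$, and moving it into $J$ does not increase its error. Thus the next error satisfies

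$$e_+\le C_1e^2/r+\nu,\qquad\nu=O(\gamma F/f'),$$

where $C_1$ is independent of $c$.

Choose $c\le1/(4C_1)$, and put $s=2C_1e/r$ and $\omega=4C_1\nu/r$. Every iterate has $s\le1/2$, and $s_+\le\max(s^2,\omega)$. By induction, $s\le\max(2^{-2^k},\omega)$ after $k$ steps. The last iterate therefore has $e=O(\epsilon r+\nu)=O(\gamma F/f')$, which gives $|f(x)|=O(\gamma F(x))$. ∎

### 3.3. Numerical stability

The analysis in [9] bounds the factors of (4) one at a time. We instead express the whole error in the first column of $\hat H$ as an orthogonal transform of weighted secular residuals. To bound those residuals we need $\||\hat U|\|$. For a general orthogonal matrix this norm can equal $\sqrt n$, but interlacing forces it to be much smaller. The next three results do not use (5).

**Lemma 3.5.** $\||\hat U|\|\le\kappa$.

*Proof.* By (3) and interlacing, the entries of $\hat U$ are positive on and above the diagonal and negative below it. Thus $|\hat U|=\mathcal S(\hat U)$, where $\mathcal S$ reverses the signs below the diagonal.

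We use the classical logarithmic bound for triangular truncation [12], whose proof is short. Partition a square matrix $A$ with diagonal blocks of orders $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Then

$$\mathcal S(A)=\begin{pmatrix}\mathcal S(A_{11})&0\\0&\mathcal S(A_{22})\end{pmatrix}+\begin{pmatrix}0&A_{12}\\-A_{21}&0\end{pmatrix}.$$

The last matrix has norm at most $\|A\|$. Induction gives $\|\mathcal S(A)\|\le\kappa\|A\|$. ∎

**Theorem 3.6.** *Let $\rho,\tau\ge0$ with $\tau\kappa\le1/2$. Suppose that the $\hat\lambda_i$ strictly interlace the poles and that*

$$|f(\hat\lambda_i)|\le\tau\Big(\rho+\sum_j\frac{z_j^2}{|d_j-\hat\lambda_i|}\Big),\qquad1\le i\le n.\tag{9}$$

*Then $\|\hat H-H\|\le3\tau(\rho+\kappa\|z\|)$.*

*Proof.* Define $y,v\in\mathbb R^n$ by $y_1=\hat\alpha-\alpha$, $v_1=0$, and

$$y_j=\frac{\hat z_j^2-z_j^2}{\hat z_j},\qquad v_j=\frac{z_j^2}{\hat z_j}\qquad(j\ge2).$$

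For $j\ge2$ we have

$$|y_j|=|\hat z_j-z_j|\,(1+z_j/\hat z_j)=|\hat z_j-z_j|+|v_j-z_j|.$$

Consequently

$$\|v\|\le\|z\|+\|y\|,\qquad\|\hat H-H\|\le|\hat\alpha-\alpha|+\|\hat z-z\|\le\sqrt2\,\|y\|.\tag{10}$$

Since $\hat f(\hat\lambda_i)=0$, formula (3) gives the exact identity

$$\hat u_i^Ty=\hat c_i\Big(\hat\alpha-\alpha+\sum_j\frac{z_j^2-\hat z_j^2}{d_j-\hat\lambda_i}\Big)=\hat c_i\big(f(\hat\lambda_i)-\hat f(\hat\lambda_i)\big)=\hat c_if(\hat\lambda_i).$$

It also gives

$$\hat c_i\sum_j\frac{z_j^2}{|d_j-\hat\lambda_i|}=(|\hat U|^Tv)_i .$$

Multiplying (9) by $\hat c_i$, we obtain the componentwise inequality

$$|\hat U^Ty|\le\tau\big(\rho\,\hat c+|\hat U|^Tv\big).$$

Here $\hat c^T$ is the first row of the orthogonal matrix $\hat U$, so $\|\hat c\|=1$. Lemma 3.5 and (10) now give

$$\|y\|\le\tau\rho+\tau\kappa(\|z\|+\|y\|).$$

Hence $\|y\|\le2\tau(\rho+\kappa\|z\|)$, and (10) completes the proof. ∎

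The stopping criterion of [9] is

$$|f(\hat\lambda_i)|\le\tau\Big(|\hat\lambda_i-d|+|d-\alpha|+\sum_j\frac{z_j^2}{|d_j-\hat\lambda_i|}\Big),\tag{11}$$

where $d$ is the pole used as the origin for the $i$th root and $\tau$ is a multiple of $n\epsilon$.

**Corollary 3.7.** *Let $0<\tau\kappa\le1/4$. If strictly interlacing numbers $\hat\lambda_i$ satisfy (11), then*

$$\|\hat H-H\|\le15\,\tau\kappa\,\|H\|.$$

*For every $n\ge3$ and every such $\tau$, there are $H$ and $\hat\lambda_i$ satisfying these hypotheses with*

$$\|\hat H-H\|\ge\tfrac1{48}\,\tau\ln n\,\|H\|.$$

*Proof.* Condition (11) implies (9) with $\rho=4\|H\|+\|\hat H-H\|$. Since $\kappa\ge2$ and $\tau\le1/8$, Theorem 3.6 gives

$$\tfrac58\|\hat H-H\|\le3\tau(4+\kappa)\|H\|\le9\tau\kappa\|H\|.$$

For the lower bound, let $m=n-1$. Take $m$ equally spaced poles from $-1$ to $1$, with $\alpha=0$ and $z_j^2=1/(4m)$. Then $\|H\|\le3/2$. The $k$th nearest pole to a point $x\in(-1,1)$ is within $2k/(m-1)$ of it. So, away from the poles,

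$$\sum_j\frac{z_j^2}{|d_j-x|}\ge\frac{m-1}{8m}\sum_{k=1}^m\frac1k\ge\frac{\ln n}{16}.$$

Let $\lambda_i(s)$ and $c_i(s)$ belong to $H+se_1e_1^T$, and put $t=\tau\ln n/16<1/2$. Choose $\hat\lambda_i=\lambda_i(t)$ for $1<i<n$, and choose the two extreme eigenvalues exactly. The residuals $f(\hat\lambda_i)$ are $t$ and $0$, respectively, so (11) holds.

The extreme eigenvalues exceed one in magnitude. Hence, for $0\le s\le t$,

$$c_1(s)^2+c_n(s)^2\le\sum_ic_i(s)^2\lambda_i(s)^2=s^2+\|z\|^2\le\tfrac12 .$$

Comparing traces and using $\lambda_i'(s)=c_i(s)^2$, we obtain

$$\hat\alpha-\alpha=\int_0^t\big(1-c_1(s)^2-c_n(s)^2\big)\,ds\ge\frac t2\ge\frac{\tau\ln n}{48}\|H\|.\qquad∎$$

*Remark.* The proof of Theorem 3.6 also covers the construction for $D+zz^T$ in [8], where $f=1+\sum_jz_j^2/(d_j-\lambda)$ and $\rho=1$. Omit the first coordinates of $y$, $v$, and $\hat u_i$. Then $\hat c=\hat U^T\hat z$ has norm at most $\|z\|+\|y\|$. It follows that $\|\hat z-z\|\le2\tau(\kappa+1)\|z\|$ whenever $\tau(\kappa+1)\le1/2$.

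We now account for the rounding errors in the eigenvectors.

**Theorem 3.8.** *Under (5), the matrices of §§3.1–3.2 satisfy $\|HU-U\hat\Lambda\|=O(\epsilon\kappa^2)$. The computed values of $Ux$ and $U^Tx$ have error $O(\epsilon\kappa^2)\|x\|$.*

*Proof.* By Lemma 3.4, Theorem 3.6 applies with $\rho=1$ and $\tau=O(\epsilon\kappa)$. Thus $\|\hat H-H\|=O(\epsilon\kappa^2)$.

By construction,

$$V=(I+\Theta)\hat U(I+\Gamma),$$

where $\Theta$ and $\Gamma$ are diagonal of norm $O(\theta)$, with $\Theta_{11}=0$ and $\Theta_{jj}\hat z_j=\tilde z_j-\hat z_j$. Since $\Gamma$ commutes with $\hat\Lambda$,

$$\hat HV-V\hat\Lambda=(\hat H\Theta-\Theta\hat H)\hat U(I+\Gamma),\qquad\hat H\Theta-\Theta\hat H=\begin{pmatrix}0&(\tilde z-\hat z)^T\\-(\tilde z-\hat z)&0\end{pmatrix}.$$

By the first part of (6), the last matrix has norm at most $\|z-\hat z\|$. Therefore $R=HV-V\hat\Lambda$ has norm $O(\epsilon\kappa^2)$.

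Using $HV=V\hat\Lambda+R$ and its transpose, we find

$$HW-W\hat\Lambda=\tfrac12\big(3R-RV^TV-VV^TR+VR^TV\big),$$

which also has norm $O(\epsilon\kappa^2)$. Every singular value $\sigma$ of $V$ is $1+O(\theta)$, and

$$\tfrac12(3\sigma-\sigma^3)=1-\tfrac12(\sigma-1)^2(\sigma+2)=1+O(\epsilon).$$

Hence $\|W-U\|=O(\epsilon)$, which proves the first assertion.

For the second, use pairwise summation for the first component of $Vx$, and Lemma 3.3(a) for all other sums. The componentwise errors in $Vx$ and $V^Tx$ are then at most $O(\epsilon\kappa)|V||x|$ and $O(\epsilon\kappa)|V|^T|x|$. Lemma 3.5 gives $\||V|\|\le2\kappa$, so each error has norm $O(\epsilon\kappa^2)\|x\|$. Since $\|V\|\le2$, the same order of error holds for $Wx$ and $W^Tx$, and hence for $Ux$ and $U^Tx$. ∎

## 4. Deflation

### 4.1. Deflation for arrowhead matrices

Deflations that are individually harmless could together contribute a power of $n$ to the error. We avoid this by changing each diagonal entry only once and arranging the rotations in disjoint groups, as in [6].

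**Lemma 4.1.** *Let $D$ be diagonal of order $n\le\epsilon^{-2}$ with $\|D\|\le3$. Let $Z$ have $s\le2$ columns, each of norm at most 3. In $O(np)$ operations one can compute a diagonal $D'$, a matrix $Z'$, and a representation of an orthogonal $G$ such that:*

1. *$\|G^TDG-D'\|+\|G^TZ-Z'\|=O(\epsilon\kappa)$;*
2. *the distinct diagonal values of $D'$ lie in $[-3,3]$ and differ by at least $\epsilon/2$;*
3. *each such value corresponds to at most $s$ nonzero rows of $Z'$.*

*Products $Gx$ and $G^Tx$ cost $O(n)$ operations and have error $O(\epsilon\kappa)\|x\|$.*

*Proof.* Sort the diagonal. Begin a group at the smallest unassigned entry $d$, and include successive entries $d'$ as long as $\mathrm{fl}(d'-d)\le\epsilon$. Replace every member of the group by $d$, and repeat. This changes $D$ by at most $2\epsilon$ and gives property 2.

Within each group, reduce the first column of $Z$ to a single entry by a binary tree of Givens rotations. If $s=2$, do the same to the second column on the remaining rows. These rotations commute with $D'$, and they form at most $2\kappa$ rounds, each acting on disjoint pairs of rows.

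Define $G$ using the exact rotations that annihilate the computed entries. Their sines and cosines are computed with relative error $O(\epsilon)$. Since errors on disjoint pairs add in squares, one round applied to a vector $x$ has error $O(\epsilon)\|x\|$. Summing over the rounds proves the error bounds. There are at most $2n$ rotations. ∎

**Theorem 4.2.** *Let $H$ be any symmetric arrowhead matrix of order $n\le\epsilon^{-2}$ with $\|H\|\le2$. In $O(np^2\log p)$ operations one can compute a diagonal $\hat\Lambda$ and a representation of an orthogonal $U$ with*

$$\|U^THU-\hat\Lambda\|=O(\epsilon\kappa^2).$$

*Products $Ux$ and $U^Tx$ cost $O(np^2)$ operations and have error $O(\epsilon\kappa^2)\|x\|$.*

*Proof.* Apply Lemma 4.1 to $D$ and $z$. Then set to zero all weights of magnitude less than $\epsilon^2$, which changes the matrix by at most $\epsilon^2\sqrt n\le\epsilon$. Split off the indices with zero weight, and make the other weights positive.

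What remains has norm at most $2+O(\epsilon p)\le3$, so it either has order one or satisfies (5). In the latter case apply Lemma 3.4 and Theorem 3.8. Keep the shifted roots in the representation of $U$, and round them to floating-point numbers for output. This adds $O(\epsilon)$ to the error. ∎

### 4.2. Global deflation

Gu and Eisenstat [9, §4.3] remove an eigenpair from all later subproblems when its couplings to both neighboring separators are small. We create such eigenpairs deliberately, by rotating within clusters of eigenvalues. This bounds the size of every subproblem.

A merge in LDC first applies Theorem 4.2 to $H$ and computes $U^TZ$. It then applies Lemma 4.1, with $s=2$, to $\hat\Lambda$ and the computed $U^TZ$, and it sets $Q=UG$. As long as $\|M\|\le2$ and $n\le\epsilon^{-2}$, this achieves (2) with

$$\delta=O(\epsilon\kappa^2).\tag{12}$$

At most $1+12/\epsilon$ distinct diagonal values remain, so the new block has at most $26/\epsilon$ indices. By induction, each arrowhead matrix in stage $k$ has order

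$$n\le\min(N,\ 2^{k+1},\ 53/\epsilon).\tag{13}$$

In particular, the requirement $n\le\epsilon^{-2}$ always holds.

Stage $k$ has at most $N/2^{k-1}$ merges, on disjoint index sets. The sum $S_k$ of their orders therefore satisfies

$$S_k=O\big(N\min(1,2^{p-k})\big).\tag{14}$$

## 5. Acceleration by multipole expansions

We now prove Lemma 3.3. The method is a one-dimensional tree code [1] with multipole expansions [7]. Entrywise error bounds of a similar kind appear in [15]. We give a direct argument because we need shifted arguments, a constant independent of $p$ in part (a), and the products in part (b).

*The tree.* A node is a set of consecutive points, with first point $a$, last point $b$, and width $w=b-a$. The root contains all the points. If $w>0$, split the node just before the first $x_j$ for which the computed $x_j-a$ exceeds the computed $b-x_j$. Both children have width at most $(1/2+O(\epsilon))w\le2w/3$. Positive widths lie in $[\epsilon^6,20]$, so the depth is $O(p)$.

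For a target $t$, call a node *far* if it is a singleton or if the computed $|t-a|$ is at least the computed $4w$. Otherwise call it *near*. Far nodes have $|t-a|\ge3w$, and near nodes have $|t-a|\le5w$. Descend from the root, stopping at far nodes.

This descent visits $O(p)$ nodes. Indeed, near nodes with widths in $[u,2u)$ lie within $12u$ of $t$. No point lies in more than two of their intervals, because $(2/3)^2<1/2$. So there are at most 48 of them, and there are $O(p)$ such ranges of widths.

*Part (a).* For each node, compute by pairwise summation the moments

$$M_k=\sum_{x_j\text{ in the node}}q_j(x_j-a)^k,\qquad0\le k\le p.$$

This costs $O(mp)$ per level and $O(mp^2)$ in all. For a point $x$ of a far node,

$$\frac1{(t-x)^s}=\sum_{k\ge0}(k+1)^{s-1}\frac{(x-a)^k}{(t-a)^{k+s}},\qquad\Big|\frac{x-a}{t-a}\Big|\le\frac13 .$$

Truncate after $k=p$, and evaluate the node's contribution from its moments by Horner's rule. Rounding multiplies the term with indices $j,k$ by $1+O(\epsilon(k+\kappa))$. The error for the node is thus at most

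$$\frac{\sum_j|q_j|}{|t-a|^s}\Big(\sum_{k\le p}(k+1)3^{-k}\,O\big(\epsilon(k+\kappa)\big)+\sum_{k>p}(k+1)3^{-k}\Big)=O(\epsilon\kappa)\sum_j\frac{|q_j|}{|t-x_j|^s},$$

where we used $|t-x_j|\le\frac43|t-a|$.

The far nodes reached by the descent partition the points. Add their contributions, at most $m$ in number, by pairwise summation. This proves the error bound. Each of the $O(p)$ nodes costs $O(p)$ operations.

*Part (b).* Let $t=x_i$, and let $\mathcal E$ be the union of the gaps $(x_j,x_{j+1})$ with $j\in E$. Every gap separates the children of exactly one node. It therefore either lies inside a far node reached by the descent or separates the children of a visited near node. There are $O(p)$ gaps of the second kind, and we compute directly those of their factors that belong to the product.

The factors from a far node of positive width to the left of $t$ have product $e^{-I}$, where

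$$I=\int_{\mathcal E\cap[a,b]}\frac{dx}{t-x}=\sum_{k\ge0}\frac1{(t-a)^{k+1}}\int_{\mathcal E\cap[a,b]}(x-a)^k\,dx .$$

The $k$th term lies in $[0,3^{-k-1}]$, so $0\le I\le1/2$.

With $A=x_j-a$ and $B=x_{j+1}-a$, the $k$th moment of one gap is

$$\frac{(x_{j+1}-x_j)\,h_k}{k+1},\qquad h_0=1,\quad h_k=Ah_{k-1}+B^k .$$

These formulas involve no cancellation. Hence all node moments with $k\le p$ can be computed in $O(mp^2)$ operations, with relative errors $O(\epsilon(k+\kappa))$.

As in part (a), we obtain $I$ with error $O(\epsilon\kappa)$. The Taylor polynomial of degree $p$ for $e^I$, evaluated by Horner's rule and inverted, gives $e^{-I}$ with relative error $O(\epsilon\kappa)$. The required product thus consists of $O(p)$ factors, each computed in $O(p)$ operations. Its relative error is $O(\epsilon\kappa p)=O(\epsilon p^2)$. ∎

## 6. Error and cost of the complete algorithm

**Theorem 6.1.** *There are absolute constants $C$ and $\epsilon_0>0$ with the following property. In the arithmetic of §1, let $\epsilon=2^{-p}\le\epsilon_0$, $N\ge2$, and $L=\min(\log N,p)$. Suppose that*

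$$\Delta=C\epsilon L^2\log N\le1 .$$

*For every $N\times N$ symmetric tridiagonal matrix $T$ with floating-point entries, LDC computes in $O(NLp^2\log p)$ operations a diagonal $\hat\Lambda$ and a representation of an orthogonal $X$ such that*

$$\|T-X\hat\Lambda X^T\|\le\Delta\|T\|.$$

*For any floating-point vector $x$, either of $Xx$ and $X^Tx$ can then be computed in $O(NLp^2)$ operations with error at most $\Delta\|x\|$.*

*Proof.* The case $T=0$ is trivial. Otherwise divide $T$ by four times its largest entry in magnitude, so that its norm lies in $[1/5,1]$, and rescale the eigenvalues at the end. Because $T$ is tridiagonal and $\hat\Lambda$ is diagonal, these steps contribute $O(\epsilon)\|T\|$ to the error.

Perform the $K\le\lceil\log N\rceil$ stages of §2 with the merges of §4.2. Let $X=Y_1\cdots Y_K$ be the product of the orthogonal matrices of the stages. By (13), every merge has $\kappa=O(L)$. By (12) and Lemma 2.1, each stage is an orthogonal similarity followed by a perturbation of norm $O(\epsilon L^2)$, provided that the current matrix has norm at most 2. For sufficiently large $C$, the sum of these perturbations is at most $\Delta\le1$, so the proviso holds by induction. Summing the perturbations and undoing the scaling proves the backward error bound.

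By (14), $\sum_kS_k=O(NL)$. Theorem 4.2 and Lemma 4.1 now give both operation counts, since finished indices take no part in later stages.

Finally, $Y_k$ is a direct sum, so the errors in applying its blocks add in squares. Thus $Y_k$ or $Y_k^T$ is applied with relative error $O(\epsilon L^2)$. The relative error for all $K$ factors is at most $(1+O(\epsilon L^2))^K-1$, which is at most $\Delta$ for sufficiently large $C$. ∎

By Weyl's inequality, the ordered diagonal entries of $\hat\Lambda$ are within $\Delta\|T\|$ of the ordered eigenvalues of $T$. Applying $X$ to coordinate vectors produces any $k$ approximate eigenvectors in $O(kNLp^2)$ operations. They satisfy

$$\|T\hat x_i-\hat\lambda_i\hat x_i\|=O(\Delta)\|T\|,\qquad|\hat x_i^T\hat x_j-\delta_{ij}|=O(\Delta).$$

The only factor in $\Delta$ that is unbounded in $N$ is the number of stages. By (14), the late stages do very little work, so this factor can be removed by giving them a few more bits.

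**Corollary 6.2.** *There is an absolute integer constant $c_0$ such that the following holds for all integers $N,b\ge2$. Run stage $k$ of LDC with precision*

$$p_k=b+\lceil4\log k\rceil+c_0,$$

*and use precision $p_1$ for the input and the scaling. Then (1) holds with $\Delta=2^{-b}$, with $X$ in factored form. If an operation in precision $p_k$ is charged $O(p_k^2)$ bit operations, the total cost is $O(Nb^5\log b)$.*

*Proof.* The precisions are nondecreasing, so (13) and (14) hold in stage $k$ with $p=p_k$. Since $\kappa\le k+2$ in that stage, its error is

$$O\big(2^{-p_k}(k+2)^2\big)=O\big(2^{-b-c_0}k^{-2}\big).$$

The sum of these errors, together with the input and scaling errors, is $O(2^{-b-c_0})$. A sufficiently large $c_0$ therefore keeps all norms below 2 and gives (1).

The cost is

$$O\Big(N\sum_{k\ge1}\min(1,2^{p_k-k})\,p_k^4\log p_k\Big).$$

For $k\le2b$ we have $p_k=O(b)$, and these terms sum to $O(b^5\log b)$. For $k>2b$ we have $p_k=O(k)$ and $2^{p_k-k}=O(k^42^{-k/2})$, so the remaining terms sum to $O(1)$. ∎
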